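\documentclass[12pt]{article}

\usepackage[hmargin=2.32cm, vmargin={3cm,3cm}, a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]

\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{On classical advice and sampling advice: a separation by counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of P\'erez-Guijarro's theorem that $\mathsf{BPP/samp}$ is strictly contained in $\mathsf{P/poly}$. We pick one string of each length that every efficient sampler rarely outputs. Of the uncountably many languages made of these strings, all belong to $\mathsf{P/poly}$, but only countably many belong to $\mathsf{BPP/samp}$. The proof needs no non-learnability lemma and no diagonalization against algorithms. It applies to any countable family of sequences of distributions, samplable or not, and changing one inequality gives the theorem for quantum training sets.
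\end{abstract}

\section{Introduction}

Advice lets an algorithm use information that it could not compute by itself. The standard model is the class $\mathsf{P/poly}$ of Karp and Lipton \cite{KL}, which contains $\mathsf{BPP}$ by Adleman's argument \cite{Adl}. A textbook count shows that this containment is strict: all of the uncountably many subsets of $\{1^n:n\in\mathbb{N}\}$ lie in $\mathsf{P/poly}$, whereas $\mathsf{BPP}$ is countable.

In machine learning, the extra information is a set of random labelled examples or, in the quantum model of \cite{BJ}, copies of a superposition of such examples. Huang et al.\ \cite{Huang} formalized the classical case as the class $\mathsf{BPP/samp}$. They proved $\mathsf{BPP}\subsetneq\mathsf{BPP/samp}\subseteq\mathsf{P/poly}$ and asked whether the second inclusion is strict. The class is studied further in \cite{MGD}, and its average-case version in \cite{GD}. Unary languages cannot settle the question, since a sampler that always outputs $1^n$ obtains the only label that matters.

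P\'erez-Guijarro \cite{PG} proved that the inclusion is strict, and extended the result to fixed distributions, to countable families of them, and to quantum training sets. That proof shows that point functions are not learnable in the worst case. To do so, it amplifies a predictor into a procedure that identifies the concept, and then rules out identification by a Bayesian estimate or, in the quantum case, by a state discrimination bound. A diagonalization over algorithms, sample sizes and distributions assembles hard concepts into a language. Finally, an encoding of advice into sampling frequencies shows that this language can be decided from samples of some other distribution.

In this work, we show that the textbook count already suffices, once $1^n$ is replaced by a string $z_n$ that is rarely sampled. For a language contained in $\{z_n:n\in\mathbb{N}\}$, the training set almost always has all its labels equal to zero. The algorithm therefore behaves in nearly the same way for all such languages, and can decide only finitely many of them. None of the steps listed above is needed.

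The ingredients have precedents. Languages with one string per length, the observation that a training set tends to miss that string, and the overlap of the corresponding quantum examples all occur in \cite{PG}. Sets that efficient algorithms rarely hit go back at least to the evasive distributions of Goldreich and Krawczyk \cite{GK}, and functions supported on evasive sets are used in \cite{BKLST} to separate two models of PAC learning. Dominating countably many distributions by one mixture is the device behind the universal distribution of Solomonoff and Levin; see \cite{LV} for its use in learning. Our contribution is to combine these ideas so that the separation becomes a statement about cardinality.

\section{Notation}

We use the classes of \cite{Huang,PG}. For a language $L$, we write $L(x)=1$ if $x\in L$ and $L(x)=0$ otherwise. A \emph{sequence of distributions} $D=\{D_n\}_{n\in\mathbb{N}}$ consists of one distribution $D_n$ on $\{0,1\}^n$ for each $n$.

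\begin{definition}
A language $L$ is in $\mathsf{P/poly}$ if there are a polynomial-time Turing machine $M$ and strings $a_n$ of polynomial length such that $M(x,a_n)=L(x)$ for all $n$ and all $x\in\{0,1\}^n$.
\end{definition}

Given $D$ and a polynomial $p:\mathbb{N}\to\mathbb{N}$, the training set of $L$ is $\T_n^L=\big((x_j,L(x_j))\big)_{j=1}^{p(n)}$, where the $x_j$ are drawn independently from $D_n$. In particular, every label in $\T_n^{\emptyset}$ is zero. For a probabilistic polynomial-time machine $M$, we say that the triple $(M,D,p)$ \emph{decides} $L$ if
\begin{equation}\label{eq:decides}
\Prob\left(M(x,\T_n^L)=L(x)\right)\geq \frac23
\qquad\text{for all $n$ and all $x\in\{0,1\}^n$},
\end{equation}
where the probability is over the training set and the coins of $M$.

\begin{definition}
For a family $\F$ of sequences of distributions, $\mathsf{BPP/samp}(\F)$ is the class of languages decided by some triple $(M,D,p)$ with $D\in\F$.
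\end{definition}

The family $\F=\{D\}$ gives $\mathsf{BPP/samp}(D)$, and the family of all sequences gives $\mathsf{BPP/samp(All)}$. The class $\mathsf{BPP/samp}$ corresponds to the \emph{samplable} sequences, those for which some probabilistic polynomial-time machine $G$ satisfies $G(1^n)\sim D_n$ for all $n$. This last family is countable, because there are countably many machines $G$.

Letting $M$ be a polynomial-time quantum algorithm defines $\mathsf{BQP/samp}(\F)$. If, in addition, $\T_n^L$ is replaced in \eqref{eq:decides} by the quantum training set
\begin{equation}
|\psi_n^L\rangle=\Bigg(\sum_{x\in\{0,1\}^n}\sqrt{D_n(x)}\,|x\rangle|L(x)\rangle\Bigg)^{\otimes p(n)},
\end{equation}
we obtain $\mathsf{BQP/qsamp}(\F)$. The three special families are denoted as in the classical case. The classes $\mathsf{BQP/mpoly}$ and $\mathsf{BQP/qpoly}$ are defined by replacing the training set with an arbitrary string or quantum state, respectively, of polynomial size and depending only on $n$.

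As usual, algorithms of either kind have finite descriptions. Polynomials $p:\mathbb{N}\to\mathbb{N}$ have rational coefficients. Hence a countable family $\F$ gives only countably many triples.

\section{Sampling advice and Classical advice}

We start with the inclusion, which is due to \cite{Huang}. Its proof is Adleman's argument, recalled here to keep the paper self-contained.

\begin{proposition}\label{prop:inclusion}
$\mathsf{BPP/samp(All)}\subseteq\mathsf{P/poly}$.
\end{proposition}

\begin{proof}
Let $(M,D,p)$ decide $L$. Take the majority of $k=18n+37$ runs of $M$ with independent training sets and coins. By Hoeffding's inequality, the error on each input of length $n$ is at most $e^{-k/18}<2^{-n}/3$. By the union bound, some choice of training sets and coins is correct on all $2^n$ inputs. This choice has polynomial length and serves as $a_n$.
\end{proof}

The separation comes from the following count.

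\begin{theorem}\label{thm:classical}
For every countable family $\F=\{D^1,D^2,\dots\}$, with repetitions allowed, there is a set $Z=\{z_n:n\in\mathbb{N}\}$, with $z_n\in\{0,1\}^n$, that has only countably many subsets in $\mathsf{BPP/samp}(\F)$.
\end{theorem}

\begin{proof}
Let $z_n$ be a least likely string of $\{0,1\}^n$ under the mixture $\sum_{i\geq1}2^{-i}D_n^i$. Its probability is at most $2^{-n}$, so
\begin{equation}\label{eq:rare}
D_n^i(z_n)\leq 2^{i-n}\qquad\text{for all $i$ and $n$}.
\end{equation}
Suppose that $(M,D^i,p)$ decides a language $L\subseteq Z$. When built from the same draws, $\T_n^L$ and $\T_n^{\emptyset}$ are equal unless $z_n$ is drawn. Hence
\begin{equation}\label{eq:close}
\left|\Prob\big(M(z_n,\T_n^L)=1\big)-\Prob\big(M(z_n,\T_n^{\emptyset})=1\big)\right|\leq p(n)\,2^{i-n}.
\end{equation}
This bound is below $1/6$ for all $n\geq n_0$, where $n_0$ depends only on $i$ and $p$. The first probability is at least $2/3$ if $z_n\in L$, and at most $1/3$ otherwise. Thus, for $n\geq n_0$,
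\begin{equation}\label{eq:determined}
z_n\in L\quad\Longleftrightarrow\quad\Prob\big(M(z_n,\T_n^{\emptyset})=1\big)>\frac12 .
\end{equation}
The right-hand side does not depend on $L$. So the triple decides at most $2^{n_0}$ subsets of $Z$, and there are only countably many triples.
\end{proof}

\begin{corollary}\label{cor:classical}
For every countable family $\F$,
\begin{equation}
\mathsf{BPP/samp}(\F)\subsetneq\mathsf{BPP/samp(All)}\subseteq\mathsf{P/poly}.
\end{equation}
In particular, $\mathsf{BPP/samp}\subsetneq\mathsf{P/poly}$, and $\mathsf{BPP/samp}(D)\subsetneq\mathsf{P/poly}$ for every sequence $D$.
\end{corollary}

\begin{proof}
Every $L\subseteq Z$ is in $\mathsf{BPP/samp(All)}$: take one example from the point mass at $z_n$, and accept $x$ exactly when this example is $(x,1)$. Since $Z$ has uncountably many subsets, Theorem~\ref{thm:classical} makes the first inclusion strict. The second is Proposition~\ref{prop:inclusion}.
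\end{proof}

This proves the main result of \cite{PG} (Corollary~2.1 there), together with its forms for a fixed sequence and for a countable family (Theorem~2 and Proposition~1 there). The equality $\mathsf{BPP/samp(All)}=\mathsf{P/poly}$ was not used; a short proof of it is given separately in Appendix~\ref{app:all}.

When $\F$ is the samplable family, the argument has a concrete reading: \emph{every subset of $Z$ in $\mathsf{BPP/samp}$ is already in $\mathsf{BPP}$}. Indeed, \eqref{eq:close} holds with any input of length $n$ in place of $z_n$, and a machine can generate $\T_n^{\emptyset}$ by itself. Running $M$ on this training set succeeds with probability at least $3/5$ for all large $n$, and a majority vote and a finite table do the rest. (That self-generated training sets give no advantage is also the point of \cite{PPF}.) Consequently,
\begin{equation}
\{z_n:n\in H\}\in\mathsf{P/poly}\setminus\mathsf{BPP/samp}
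\qquad\text{for every undecidable }H\subseteq\mathbb{N},
\end{equation}
because a decision procedure for this language would decide whether $n\in H$ by trying all strings of length $n$.

\section{Quantum sampling advice and Quantum advice}

The set $Z$ was chosen without reference to the deciding algorithms, so it can be reused in the quantum setting. Only inequality \eqref{eq:close} needs a substitute.

\begin{theorem}\label{thm:quantum}
For $\F$ and $Z$ as in the proof of Theorem~\ref{thm:classical}, only countably many subsets of $Z$ belong to $\mathsf{BQP/qsamp}(\F)$.
\end{theorem}

\begin{proof}
Suppose that $(M,D^i,p)$ decides $L\subseteq Z$ from quantum training sets. Write $\psi=\psi_n^L$ and $\phi=\psi_n^{\emptyset}$. By Bernoulli's inequality and \eqref{eq:rare},
\begin{equation}
\|\psi-\phi\|^2=2-2\langle\phi|\psi\rangle
=2-2\big(1-D_n^i(z_n)L(z_n)\big)^{p(n)}\leq 2\,p(n)\,2^{i-n}.
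\end{equation}
On input $z_n$, acceptance by $M$ is described by an operator $0\leq E\leq I$ on the advice register. By the Cauchy--Schwarz inequality, the two acceptance probabilities satisfy
\begin{align}
\big|\langle\psi|E|\psi\rangle-\langle\phi|E|\phi\rangle\big|
&=\big|\langle\psi-\phi|E|\psi\rangle+\langle\phi|E|\psi-\phi\rangle\big| \nonumber\\
&\leq 2\|\psi-\phi\|\leq\sqrt{8\,p(n)\,2^{i-n}}.
\end{align}
This bound is below $1/6$ for all $n\geq n_0$, with $n_0$ depending only on $i$ and $p$. For these $n$, we have $z_n\in L$ exactly when $\langle\phi|E|\phi\rangle>1/2$, a condition that does not depend on $L$. So each of the countably many triples decides only finitely many subsets of $Z$.
\end{proof}

\begin{corollary}\label{cor:quantum}
For every countable family $\F$, we have $\mathsf{P/poly}\not\subseteq\mathsf{BQP/qsamp}(\F)$, and
\begin{align}
\mathsf{BQP/qsamp}(\F)&\subsetneq\mathsf{BQP/qsamp(All)}\subseteq\mathsf{BQP/qpoly},\label{eq:qq}\\
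\mathsf{BQP/samp}(\F)&\subsetneq\mathsf{BQP/samp(All)}\subseteq\mathsf{BQP/mpoly}.\label{eq:qc}
\end{align}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:quantum}, some $L\subseteq Z$ lies outside $\mathsf{BQP/qsamp}(\F)$. As in Corollary~\ref{cor:classical}, it lies in $\mathsf{BPP/samp(All)}$, and hence in $\mathsf{P/poly}$ and $\mathsf{BQP/samp(All)}$. Measuring $|\psi_n^L\rangle$ produces $\T_n^L$, so $L$ is also in $\mathsf{BQP/qsamp(All)}$ and outside $\mathsf{BQP/samp}(\F)$. This gives all three separations.

The last inclusion in \eqref{eq:qq} holds because $|\psi_n^L\rangle$ is itself a polynomial-size advice state. For the one in \eqref{eq:qc}, take the majority vote of Proposition~\ref{prop:inclusion}. On average over the training sets, its error probabilities on the $2^n$ inputs sum to less than $1/3$. Some fixed choice of training sets achieves this, and we use it as advice.
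\end{proof}

Taking $\F=\{D\}$ gives Theorem~3 of \cite{PG}. Taking the samplable family shows that $\mathsf{BQP/qsamp}$ is a proper subset of $\mathsf{BQP/qsamp(All)}$, and therefore of $\mathsf{BQP/qpoly}$.

\section{Conclusions}

We have shown that the count separating $\mathsf{BPP}$ from $\mathsf{P/poly}$ also separates sampling advice from general advice, both classically and quantumly, when it is carried out on rarely sampled strings. The proofs of Theorems~\ref{thm:classical} and~\ref{thm:quantum} never use the running time of $M$, and they hold for sample sizes from any countable set of functions that are $o(2^n)$. This range cannot be extended to $O(2^n)$: a training set of $2^{n+1}$ uniform examples contains any given input with probability at least $1-e^{-2}>2/3$, and so allows every language to be decided. We have not revisited the separate results of \cite{PG} on assumptions for learning speed-ups.

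\begin{thebibliography}{99}

\bibitem{KL}
R.~M. Karp and R.~J. Lipton, ``Turing machines that take advice,'' \emph{L'Enseignement Math\'ematique}, vol.~28, pp.~191--209, 1982.

\bibitem{Adl}
L.~Adleman, ``Two theorems on random polynomial time,'' in \emph{19th Annual Symposium on Foundations of Computer Science}, pp.~75--83, 1978.

\bibitem{BJ}
N.~H. Bshouty and J.~C. Jackson, ``Learning DNF over the uniform distribution using a quantum example oracle,'' in \emph{8th Annual Conference on Computational Learning Theory}, pp.~118--127, 1995.

\bibitem{Huang}
H.-Y. Huang, M.~Broughton, M.~Mohseni, R.~Babbush, S.~Boixo, H.~Neven, and J.~R. McClean, ``Power of data in quantum machine learning,'' \emph{Nature Communications}, vol.~12, art.~2631, 2021.

\bibitem{MGD}
S.~C. Marshall, C.~Gyurik, and V.~Dunjko, ``On bounded advice classes,'' arXiv:2405.18155, 2024.

\bibitem{GD}
C.~Gyurik and V.~Dunjko, ``Exponential separations between classical and quantum learners,'' arXiv:2306.16028, 2023.

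\bibitem{PG}
J.~P\'erez-Guijarro, ``On classical advice, sampling advice and complexity assumptions for learning separations,'' arXiv:2408.13880, 2024.

\bibitem{GK}
O.~Goldreich and H.~Krawczyk, ``Sparse pseudorandom distributions,'' \emph{Random Structures and Algorithms}, vol.~3, no.~2, pp.~163--174, 1992.

\bibitem{BKLST}
G.~Blanc, C.~Koch, J.~Lange, C.~Strassle, and L.-Y. Tan, ``Samplability makes learning easier,'' in \emph{Innovations in Theoretical Computer Science}, 2026. arXiv:2512.01276.

\bibitem{LV}
M.~Li and P.~M.~B. Vit\'anyi, ``Learning simple concepts under simple distributions,'' \emph{SIAM Journal on Computing}, vol.~20, no.~5, pp.~911--935, 1991.

\bibitem{PPF}
J.~P\'erez-Guijarro, A.~Pag\`es-Zamora, and J.~R. Fonollosa, ``Relation between quantum advantage in supervised learning and quantum computational advantage,'' \emph{IEEE Transactions on Quantum Engineering}, vol.~5, 2024.

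\end{thebibliography}

\appendix

\section{Unrestricted distributions}\label{app:all}

The converse of Proposition~\ref{prop:inclusion} is Theorem~1 of \cite{PG}. Nothing above depends on it. We follow the idea of \cite{PG} of storing the advice in the distribution, but we store it in the support instead of the frequencies.

\begin{proposition}
$\mathsf{P/poly}\subseteq\mathsf{BPP/samp(All)}$.
\end{proposition}

\begin{proof}
After padding, the advice $a_n$ has length exactly $q=q(n)\geq1$ for a polynomial $q$. For all large $n$ we have $q\leq 2^{n-1}$, and the remaining lengths are handled by a finite table. Let $D_n$ be uniform on the $q$ strings formed by an index $j\in\{0,\dots,q-1\}$, written with $n-1$ bits, followed by bit $j$ of $a_n$. The probability that $3q^2$ draws miss one of these strings is at most $q\,e^{-3q}\leq 1/3$. If none is missed, the draws spell out $a_n$, and we run the $\mathsf{P/poly}$ machine.
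\end{proof}

\end{document}
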